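\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,booktabs,algorithm,algorithmic}
\let\labelindent\relax
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf Safe Learning of Monitoring Policies for Monotone\\ $n$-Dimensional Health Dynamics from $\exp(\widetilde\Theta(\sqrt n))$ Patients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for safe learning in Remote Patient Monitoring (RPM) concern one health measurement and four unknown constants. With $n$ interacting measurements and state-dependent parameters, the number of unknowns is exponential in $n$. We show that monotonicity alone makes learning subexponential. If better current health and more favorable random shocks lead to better future health, then, for fixed discount factor, accuracy and risk margin, a near-optimal policy can be learned safely from $\exp(O(\sqrt n\log^3 n))\log(H+1)$ patients, where each measurement ranges over $\{0,\dots,H\}$. No smoothness, parameter sharing, features, simulator or prior estimates are required. We also prove that $\exp(\Omega(\sqrt n))$ patients are necessary, and that $\exp(\Omega(n))$ are necessary if either half of the monotonicity assumption is removed. The upper bound rests on a structural theorem for general monotone Markov decision processes: one short list of policies, fixed in advance, contains a near-optimal policy for all of them. The results concern sample size, and not running time.
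\end{abstract}

\section{Introduction}
A Remote Patient Monitoring (RPM) service follows patients at home through several measurements, such as glucose, weight, heart rate and activity. In each period it chooses how closely to follow each patient. Closer attention delays critical events, but it burdens both the patient and the clinic. The right choice depends on how the measurements evolve and interact, and this usually has to be learned from the patients who are being served.

Chandak et al.\ formulated the trade-off as a Markov Decision Process (MDP), first with one measurement \cite{chandak1} and then with several \cite{chandak2}, taking the parameters as known. Tamizholi et al.\ \cite{source} considered unknown parameters. For one measurement, with transition probabilities and costs that do not depend on the health state, their algorithm converges to the optimal threshold and is safe when its priors are suitably biased. They note that a state-dependent version would be practical only on small state spaces. They pose this curse of dimensionality as a direction for future work, and suggest function approximation, smoothness and parameter sharing as possible remedies.

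Without structure, the sample size in Reinforcement Learning (RL) is proportional to the number of states \cite{azar}, here $(H+1)^n$. Known ways around this assume a birth--death structure \cite{anselmi}, sparse interactions \cite{koller}, or a known problem in which only the laws of independent inputs must be learned \cite{zhuo}. Threshold structure \cite{roy} and monotone value functions \cite{jiang} have been used to design learning algorithms with asymptotic convergence guarantees. We know of no earlier bound for general monotone MDPs that is subexponential in the dimension.

We prove such a bound and show that its exponent in $n$ is sharp. Our assumption is qualitative: the next health state is a nondecreasing function of the current state and of independent random shocks, and better health does not cost more. Every transition probability may depend on all $n$ measurements, with no continuity. Under this assumption, $\exp(\widetilde\Theta(\sqrt n))$ patients are necessary and sufficient, up to a factor $\log(H+1)$. The horizon and the inverse accuracy enter the exponent polynomially. Moreover, each deployed policy is either no riskier than the unknown optimal policy, or within a prescribed margin of the least possible risk.

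The exponent $\sqrt n$ is familiar from supervised learning. Bshouty and Tamon \cite{bt} obtained it for monotone classifiers under the uniform distribution, and it is known to be sharp there \cite{blais,black}. It has been extended to unknown product distributions \cite{harms,black} and to high-temperature Ising models \cite{cgmv}. These results do not apply to control, for two reasons. After one transition the measurements can be strongly dependent, in an unknown way. Also, feedback destroys monotonicity, because a sicker patient who receives more attention may overtake a healthier one. We address the first difficulty with a sandwich lemma for monotone functions of the unobserved shocks. We address the second by showing that the entropy-regularized optimal policy of a monotone MDP is stable under such sandwiches.

\section{The Monotone Remote Patient Monitoring Model}
The {\bf health state} in period $t$ is a vector $h_t\in\Hcal=\{0,\dots,H\}^n$, with $H\ge1$. Vectors are ordered coordinatewise, and larger means healthier. The service selects a {\bf monitoring tier} $a_t$ from a set $\Acal$ of size $A\geq2$, which contains ordinary monitoring $o$ and the most intensive tier $i$. The cost of the period is $C_{a_t}(h_t)$. Service ends at the first time $T_c$ at which the state lies in the {\bf critical set} $\Hcal_c$, and a cost $C_c>0$ is then paid.

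\subsection{Markov Decision Process}
The state evolves as
\begin{equation*}
h_0=\Phi_0(U_0,z_0),\qquad h_{t+1}=\Phi_{a_t}(h_t,U_{t+1},z_{t+1}).
\end{equation*}
The maps $\Phi$ are Borel. The shocks $U_t$ are uniform on $[0,1]^n$, the labels $z_t$ have a common law $w$ on $\{1,\dots,Z\}$, and all of these are independent and unobserved. The labels represent randomness that has no natural order, and one may take $Z=1$. Costs are discounted by $\gamma\in(0,1)$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item For every label, $\Phi_0$ is nondecreasing in $u$, and each $\Phi_a$ is nondecreasing in $h$ and in $u$. Also $\Phi_i\ge\Phi_a$.
\item The set $\Hcal_c$ is nonempty, and $h\le h'\in\Hcal_c$ implies $h\in\Hcal_c$.
\item Each $C_a$ is nonincreasing, and $0\le C_a\le(1-\gamma)C_c$.
\end{enumerate}
\end{assumption}

The last inequality says that permanent monitoring is no worse than an immediate critical event. It holds in the experiments of \cite{source}.

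For the main example, let the measurements move independently given $(h,a)$. Measurement $j$ rises by one with probability $\lambda_{a,j}(h)$, falls by one with probability $\mu_{a,j}(h)$, and otherwise stays put. Its next value is
\[
h_j+\one\{u_j>1-\lambda_{a,j}(h)\}-\one\{u_j<\mu_{a,j}(h)\},
\]
clipped to $[0,H]$. This is monotone for {\em arbitrary} nondecreasing functions $\lambda_{a,j}$ and nonincreasing functions $\mu_{a,j}$ of the whole state. The dynamics of \cite{source} are the case $n=1$ with constant probabilities. Dynamics in which one randomly chosen measurement moves per period, as in \cite{chandak2}, are obtained by letting the label make that choice. Correlated moves are allowed as well, since one shock may affect many measurements.

\subsection{Optimal Monitoring Control}
We measure cost in units of $C_c$. Put $\ell_a(h)=C_a(h)/((1-\gamma)C_c)$ outside $\Hcal_c$. On $\Hcal_c$, put $\ell_a(h)=1$ and redefine $\Phi_a(h,\cdot,\cdot)=0$. Assumption~\ref{ass}.b) shows that this preserves monotonicity. The expected discounted cost of a policy $\pi$ becomes
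\[
J(\pi)=(1-\gamma)\,\EE^\pi\sum_{t\ge0}\gamma^t\ell_{a_t}(h_t)\in[0,1].
\]
Let $\pi^*$ be any policy that is optimal from every state, and let $J^*=J(\pi^*)$. A policy is {\em $\eps$-optimal} if $J(\pi)\le J^*+\eps$.

More generally, a {\bf monotone MDP} is any tuple $M=(\Phi_0,(\Phi_a),w,(\ell_a))$ whose maps are nondecreasing in $(h,u)$ and whose losses $\ell_a:\Hcal\to[0,1]$ are nonincreasing. It need not have a critical set or ordered actions. Define
\begin{gather*}
T(\eps)=\Big\lceil\frac{\log(12/\eps)}{1-\gamma}\Big\rceil,\\
\Gamma(\eps)=\sqrt n\;\frac{T(\eps)^{11/2}}{\eps^2}\,\log^3\frac{nZ\,T(\eps)}{\eps}.
\end{gather*}
Throughout, $C$ denotes a constant that depends only on $A$ and may change from line to line.

\begin{theorem}\label{thm:list}
For every $\eps\in(0,1)$ there is a set $\Pi_\eps$ of stationary randomized policies, depending only on $(n,H,A,Z,\gamma,\eps)$, such that
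\[
\log|\Pi_\eps|\le e^{C\,\Gamma(\eps)}\log(H+1),
\]
and every monotone MDP has an $\eps$-optimal policy in $\Pi_\eps$.
\end{theorem}
\begin{proof}
See Appendix I.
\end{proof}

The list $\Pi_\eps$ takes over the role that threshold policies play in one dimension. Switching surfaces would not be enough for this purpose. Already for $H=1$, the logarithm of the number of lower sets in $\Hcal$ is of order $2^n/\sqrt n$.

The proof groups the models into few classes. Within a class, a patient of one model lies, with high probability and under every action sequence, between two virtual patients of any other model. One virtual patient receives slightly worse shocks and the other slightly better ones. Their states may be far apart. However, the Bellman equation forces their values to be close on average, even under feedback. A regularized policy therefore makes nearly the same decision at all states between them.

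\section{Learning the Unknown Monotone Model}
The service knows $n,H,A,Z,\gamma$ and $C_c$. It does not know the maps $\Phi$, the law $w$ or the costs $C_a$. Patients are independent. For each one, the service observes the health states, the occurrence of a critical event, and cost samples $c_t\in[0,(1-\gamma)C_c]$ whose mean, given the past and $a_t$, is $C_{a_t}(h_t)$. It cannot choose or reset a patient's state.

Algorithm~\ref{algo} has three parts. It first assigns a small fraction of patients to random tiers. It then selects a policy from the list, using an inflated critical cost. Finally, it deploys that policy while keeping a small fraction of patients under intensive monitoring. Evaluating a whole policy class on shared random trajectories is due to Kearns, Mansour and Ng \cite{kmn}. Spending the slack of a safe policy is standard in constrained RL \cite{liu}.

\begin{algorithm}[h]
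\caption{Safe Learning for Monotone RPM}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$, risk margin $\sigma$ and failure probability $\delta$, all in $(0,1)$
\STATE \textbf{Initialization:} $\kappa=\eps/3$, $\alpha=\kappa^2\sigma^2/8$, $T=T(\alpha)$,
\[
K=\big\lceil A^{2T}\log(2|\Pi_\alpha|/\delta)/(2\sigma^2\alpha^2)\big\rceil
\]
\STATE \textbf{(1) Data Collection:} Mark each of $K$ patients independently with probability $\sigma$. Give marked patients independent uniform tiers for $T$ periods. Use tier $i$ in all other cases.
\STATE After a critical event, pad the record to length $T$ with the state $0$ and independent uniform tiers.
\STATE \textbf{(2) Cautious Selection:} Let $\hat\ell_t=1$ if $h_t\in\Hcal_c$, and $\hat\ell_t=c_t/((1-\gamma)(1+\kappa)C_c)$ otherwise.
\STATE Let $\hat\pi$ minimize, over $\pi\in\Pi_\alpha$,
\[
\hat J(\pi)=\frac{1-\gamma}{\sigma K}\sum_{\text{marked}}\Big(\prod_{t<T}A\,\pi(a_t|h_t)\Big)\sum_{t<T}\gamma^t\hat\ell_t .
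\]
\STATE \textbf{(3) Deployment:} For each later patient, use tier $i$ throughout with probability $\kappa$, and use $\hat\pi$ otherwise. Call this policy $\tilde\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Under Assumption~\ref{ass}, Algorithm~\ref{algo} collects data from
\[
K\le e^{C\,\Gamma(\eps^2\sigma^2/72)}\log\frac{H+1}{\delta}
\]
patients, and $\tilde\pi$ is $\eps$-optimal with probability at least $1-\delta$. In particular, if $A,\gamma,\eps,\sigma$ are fixed and $Z$ is at most polynomial in $n$, then
$K\le\exp(O(\sqrt n\log^3n))\log((H+1)/\delta)$.
\end{theorem}

The proof is in Appendix II. The resolution of the measurements enters only through $\log(H+1)$, the length of one reading.

\subsection{Safety Considerations}
As in \cite{source}, we judge safety by the time to a critical event and compare with the unknown optimal policy. Define the {\bf risk} of $\pi$ by $R(\pi)=\EE^\pi[\gamma^{T_c}]$, and write $R(\pi;h)$ for the risk from initial state $h$. Let $\pi_i$ be the policy that always uses tier $i$. Coupling the shocks shows that $\pi_i$ has the least risk from every state. We call $\pi$ {\bf $\sigma$-safe} if
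\[
R(\pi)\le\max\{R(\pi^*),\,R(\pi_i)+\sigma\}.
\]
We call it $\sigma$-safe {\em at $h$} if this holds with all three risks evaluated from $h$.

\begin{theorem}\label{thm:safe}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[label=\alph*)]
\item The data collection policy is $\sigma$-safe, and is $\sigma$-safe at every state.
\item With probability at least $1-\delta$, the policy $\tilde\pi$ is simultaneously $\eps$-optimal, $\sigma$-safe, and $\sigma$-safe at all initial states outside a set of probability at most $\sigma$.
\item If $\eps<\gamma/2$, no algorithm can, with probability above $1/2$ in every model, use only $0$-safe policies and reach an $\eps$-optimal one.
\end{enumerate}
\end{theorem}

The proof is in Appendix III. When $R(\pi^*)\ge R(\pi_i)+\sigma$, the theorem says that no deployed policy is riskier than the optimal one. It needs neither biased priors nor an assumption on how the optimal policy varies with the parameters.

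This guarantee concerns expected risk, including the algorithm's randomization. It is weaker than the requirement in \cite{source} that no state ever receive less monitoring than is optimal. The example behind part c) shows that, without prior information, neither that requirement nor a zero margin can be met.

\section{Performance Limits}
We now compare the upper bound with what any algorithm can do, safe or not. An algorithm {\em learns from $K$ patients} if, in every model, it returns an $\eps$-optimal policy with probability at least $2/3$ after adaptively controlling $K$ complete trajectories.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all large $n$, already with $H=Z=1$, two tiers, and known constant costs.
\begin{enumerate}[label=\alph*)]
\item Under Assumption~\ref{ass}, learning with $\eps\le c\gamma$ requires
$K\ge\exp(c\min\{n,\gamma\sqrt n/\eps\})$.
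\item If monotonicity of the maps $\Phi$ is dropped either in $h$ or in $u$, learning with $\eps=\gamma/40$ requires $K\ge e^{cn}$.
\item Under Assumption~\ref{ass}, there is a $\gamma$ with $1/(1-\gamma)\le2n$ for which learning with $\eps=1/64$ requires $K\ge e^{cn}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix IV. Part a) matches Theorem~\ref{thm:learn} up to the factor $\log^3n$ in the exponent. Part b) shows that both kinds of monotonicity are needed. Parts a) and c) also show that the exponent must contain positive powers of $1/\eps$ and of $1/(1-\gamma)$. Table~\ref{tab} summarizes the dependence on the dimension.

\begin{table}[h]
\centering
\caption{Logarithm of the number of patients needed, for $H=1$ and small fixed $\eps$. The discount factor is fixed except in the last row.}
\label{tab}
\begin{tabular}{lc}
\toprule
Dynamics & $\log K$\\
\midrule
Monotone in state and in shocks & $\widetilde\Theta(\sqrt n)$\\
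Monotone in state only & $\Omega(n)$\\
Monotone in shocks only & $\Omega(n)$\\
Monotone in both, horizon of order $n$ & $\Omega(n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Extensions}
Monotonicity reduces the sample complexity of state-dependent RPM from exponential in $n$ to exponential in $\widetilde\Theta(\sqrt n)$, and safety does not change this exponent. Theorem~\ref{thm:list} uses nothing specific to monitoring, so it also applies to other monotone systems, such as the maintenance of interacting components.

The result is information-theoretic. The list is obtained by choosing one model from each class, and searching it is not efficient. The powers of the horizon, $1/\eps$ and $1/\sigma$ are large, so the bound is a statement about growth with $n$ and $H$ and is not a usable trial size. Finding the correct powers, and an algorithm with running time $\exp(\widetilde O(\sqrt n))$, remain open. Theorem~\ref{thm:lower} shows that a polynomial sample size requires structure beyond monotonicity, such as the parameter sharing suggested in \cite{source}.

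\appendices

\section{Proof for Theorem 1}
We first prove the sandwich lemma for a single monotone function. We then use it to group models, and finally show that regularized policies transfer within a group. Total variation distance is denoted by TV.

\subsection{The Sandwich Lemma}
The argument borrows low-degree truncation from \cite{bt} and grid rounding from \cite{harms}. Comparison with a slightly dominated product law also appears in auction theory \cite{guo}. What we need here is a pointwise comparison whose failure probability $\beta$ enters the exponent only through $\log(1/\beta)$.

\begin{lemma}\label{lem:sand}
Let $N,H\ge1$ be integers and let $\eta,\beta\in(0,1/2]$. There are random vectors $X^-\le X\le X^+$ in $[0,1]^N$ with the following properties.
\begin{enumerate}[label=\alph*)]
\item The triples $(X^-_j,X_j,X^+_j)$ are i.i.d., $X$ is uniform, and the laws of $X^-$ and $X^+$ are within TV distance $\eta$ of uniform.
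\item The nondecreasing Borel functions $[0,1]^N\to\{0,\dots,H\}$ can be split into at most $(H+1)^\Lambda$ classes, where
\[
\log\Lambda\le C\,\frac{\sqrt N}{\eta}\,\log^2\frac{N}{\eta\beta}\,\log\frac N\eta,
\]
so that any $F,F'$ in the same class satisfy
\[
\PP\big(F'(X^-)\le F(X)\le F'(X^+)\big)\ge1-\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\begin{gather*}
m=\lceil\log_2(4/\beta)\rceil,\quad \rho=\frac{\eta}{2m\sqrt N},\quad r=\lceil2N/\eta\rceil,\\
L=\lceil N\log_2r\rceil+1,\quad D=\Big\lceil\frac3\rho\log\frac{512L^2}{\beta}\Big\rceil .
\end{gather*}

{\em Step 1: the coupling.} Given a uniform $X$, form $Y\le X$ as follows. Independently for each $j$, let $Y_j=\min\{X_j,X_j'\}$ with probability $\rho$, where $X'_j$ is a fresh uniform variable, and let $Y_j=X_j$ otherwise. Take conditionally independent copies $Y^1,\dots,Y^m$ of $Y$. Let $W$ be their coordinatewise minimum, and put $X^-_j=\max\{W_j-1/r,0\}$. Apply the same construction to $1-X$ with fresh randomness, and put $X^+=1-(1-X)^-$.

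We have $\PP(W_j>u)=(1-u)(1-\rho u)^m$. Thus $W_j$ has density
\[
(1-\rho u)^m+m\rho(1-u)(1-\rho u)^{m-1}\in[1-m\rho,1+m\rho].
\]
Its relative entropy from uniform is at most its $\chi^2$ divergence, which is at most $(m\rho)^2$. By Pinsker's inequality, $W$ is within TV distance $m\rho\sqrt N=\eta/2$ of uniform. The shift by $1/r$ moves the uniform law by at most $N/r\le\eta/2$. This proves a).

{\em Step 2: contraction.} Let $\nu$ be the law of $Y$. It is a product law with marginal density $1+\rho(1-2u)$. Define $\Kcal f(x)=\EE[f(Y)\mid X=x]$. For a function $f$ of one coordinate,
\begin{align*}
&\EE\Var(f(Y_1)\mid X_1)\\
&\quad\ge\rho(1-\rho)\,\EE\big[(f(X_1')-f(X_1))^2\one\{X_1'<X_1\}\big]\\
&\quad=\rho(1-\rho)\Var f(X_1)\ \ge\ \tfrac\rho3\Var f(Y_1).
\end{align*}
The first inequality writes the variance as half the mean squared difference of two copies, and keeps the event that exactly one copy uses a fresh variable. The last uses $\Var f(Y_1)\le(1+\rho)\Var f(X_1)$ and $\rho\le1/2$. By the law of total variance, if $\EE f(Y_1)=0$, then $\Kcal f(X_1)$ has mean zero and second moment at most $(1-\rho/3)\EE f(Y_1)^2$.

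Every $f\in L^2(\nu)$ has the orthogonal Efron--Stein decomposition \cite[Sec.~8.3]{odonnell}
\[
f=\sum_{S\subseteq[N]}f_S,\qquad f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\EE[f(Y)\mid Y_{S'}].
\]
The term $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The operator $\Kcal$ is a tensor product of one-coordinate operators. Hence the functions $\Kcal f_S$ are orthogonal under the uniform law, and $\Kcal$ multiplies the squared norm of $f_S$ by at most $(1-\rho/3)^{|S|}$. Write $\Kcal_>f=\sum_{|S|>D}\Kcal f_S$ and $\Kcal_\le=\Kcal-\Kcal_>$. Then
\begin{equation}\label{eq:tail}
\EE(\Kcal_>f(X))^2\le e^{-\rho D/3}\,\EE f(Y)^2 .
\end{equation}

{\em Step 3: high degrees, at all levels at once.} For nondecreasing $F$, let $G(x)=F(\lfloor rx\rfloor/r)$ and $f^\theta=\one\{G\ge\theta\}$ for $\theta=1,\dots,H$. These functions are constant on the $r^N$ grid cells of $[0,1)^N$.

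We use the dyadic argument of Rademacher and Menshov. List the cells in nonincreasing order of $G$. Each set $\{G\ge\theta\}$ is an initial segment of the list. It is therefore a disjoint union of dyadic blocks $I$ of the list, with at most one block of each length $1,2,\dots,2^{L-1}$. By Cauchy--Schwarz,
\[
\max_\theta(\Kcal_>f^\theta)^2\le L\sum_I(\Kcal_>\one_I)^2,
\]
where the sum runs over all dyadic blocks. Blocks of equal length are disjoint, so \eqref{eq:tail} bounds the expectation of the right side by $L^2e^{-\rho D/3}$. Markov's inequality gives
\begin{equation}\label{eq:high}
\PP\big(\max_\theta|\Kcal_>f^\theta(X)|>1/8\big)\le\beta/8 .
\end{equation}

{\em Step 4: low degrees.} Consider the pairs $(S,I)$ in which $|S|\le D$ and $I$ is now a grid cell of $[0,1)^S$. There are at most $B=(Nr+1)^D$ pairs. Put $\zeta=1/(4B(4r)^D)$. The {\em signature} of $F$ is the array of integers
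\[
\big\lfloor\zeta^{-1}\,\PP(G(Y)\ge\theta,\ Y_S\in I)\big\rfloor,
\]
indexed by $(S,I,\theta)$. For fixed $(S,I)$ this is a nonincreasing sequence in $\theta$ with values in $\{0,\dots,1/\zeta\}$. It is determined by the number of its terms that are at least $k$, for $k=1,\dots,1/\zeta$. So there are at most $(H+1)^{B/\zeta}$ signatures.

Suppose $F$ and $F'$ have the same signature, and let $f=f^\theta-f'^\theta$. The marginal densities of $\nu$ are at least $1/2$, so $\PP(Y_S\in I)\ge(2r)^{-D}$. Since $\nu$ is a product law, $\EE[f(Y)\mid Y_S]$ is constant on grid cells. For $|S|\le D$ it is therefore at most $\zeta(2r)^D$ in absolute value. It follows that $|f_S|\le\zeta(4r)^D$, and hence
\begin{equation}\label{eq:low}
|\Kcal_\le f^\theta-\Kcal_\le f'^\theta|\le B\zeta(4r)^D=1/4\quad\text{for all }\theta .
\end{equation}

{\em Step 5: the comparison.} Apply \eqref{eq:high} to both $F$ and $F'$, and combine with \eqref{eq:low}. Outside a set of $X$ of probability $\beta/4$, we get $|\Kcal f^\theta(X)-\Kcal f'^\theta(X)|\le1/2$ for all $\theta$. For such an $X$ we claim that
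\[
\PP\big(G'(Y)>F(X)\mid X\big)\le1/2 .
\]
This is trivial if $F(X)=H$. Otherwise take $\theta=F(X)+1$. Since $G(Y)\le F(Y)\le F(X)$, we have $\Kcal f^\theta(X)=0$, and the claim follows.

Thus, except with conditional probability $2^{-m}\le\beta/4$, some copy satisfies $G'(Y^k)\le F(X)$. Since $X^-\le\lfloor rY^k\rfloor/r$, this gives $F'(X^-)\le F(X)$. The total failure probability is at most $\beta/2$.

The same argument for the reflected functions $H-F(1-x)$ and $H-F'(1-x)$ gives $F(X)\le F'(X^+)$. We place two functions in one class if their signatures agree and their reflected signatures agree. Then we may take $\Lambda=2B/\zeta$, and $\log\Lambda=O(D\log(Nr))$ has the stated size.
\end{proof}

\subsection{Grouping the Models}
Fix $\eps$, let $T=T(\eps)$, and set
\begin{gather*}
\eps_0=\frac\eps{12},\qquad\tau=\frac{\eps_0}{T\log A},\qquad\eta=\frac{\eps_0\tau}{4T^2},\\
N=nT,\qquad q=(n+A)(AZ)^T,\qquad\beta=\frac{\eps_0}q .
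\end{gather*}
Note that $\gamma^T\le\eps_0$, $1/(1-\gamma)\le T$ and $2\eta\le\eps_0$.

Write $x=(u_0,\dots,u_{T-1})\in[0,1]^N$. A {\em word} is a sequence $\omega=(z_0,a_0,z_1,\dots,a_{t-1},z_t)$ with $t<T$. There are at most $(AZ)^T$ words. In a monotone MDP $M$, let $h_\omega(x)$ be the state at time $t$ produced by $\omega$ and the shocks $x$. The $n$ coordinates of $h_\omega(x)$ and the $A$ integers $\lfloor(1-\ell_a(h_\omega(x)))/\eps_0\rfloor$ are nondecreasing in $x$. Over all words, this gives at most $q$ functions with values in $\{0,\dots,\bar H\}$, where $\bar H=\max\{H,\lfloor1/\eps_0\rfloor\}$.

Apply Lemma~\ref{lem:sand} with $(N,\bar H,\eta,\beta)$. Call $M$ and $M'$ {\em equivalent} if corresponding functions lie in the same class, and $\lfloor w(z)ZT/\eta\rfloor=\lfloor w'(z)ZT/\eta\rfloor$ for all $z$. The logarithm of the number of equivalence classes is at most
\begin{equation}\label{eq:count}
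q\Lambda\log(\bar H+1)+Z\log\Big(\frac{ZT}\eta+1\Big)\le e^{C\Gamma(\eps)}\log(H+1).
\end{equation}
Indeed, with $l=\log(nZT/\eps)$, we have $1/\eta\le CT^3/\eps^2$, $\log(N/\eta)\le Cl$ and $\log q\le\log(1/\beta)\le CTl$. Hence $\log\Lambda\le C\sqrt{nT}\,T^3\eps^{-2}(Tl)^2\,l=C\,\Gamma(\eps)$.

Let $M$ and $M'$ be equivalent. Their label laws are within TV distance $\eta/T$. By a union bound, there is an event $\Ecal$ of probability at least $1-\eps_0$ on which, for every $\omega$ and $a$,
\begin{gather}
h'_\omega(X^-)\le h_\omega(X)\le h'_\omega(X^+),\label{eq:states}\\
\ell_a(h_\omega(X))\le\ell'_a(h'_\omega(X^-))+\eps_0 .\label{eq:costs}
\end{gather}

\subsection{Transfer of Regularized Policies}
For the model $M'$, consider the entropy-regularized Bellman equation \cite{geist}
\begin{align}
Q_a(h)&=(1-\gamma)\ell'_a(h)+\gamma\,\EE V(\Phi'_a(h,U,z')),\notag\\
V(h)&=\min_p\sum_ap_a\big[Q_a(h)+\tau\log(Ap_a)\big]\label{eq:soft}\\
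&=-\tau\log\Big(\frac1A\sum_ae^{-Q_a(h)/\tau}\Big).\notag
\end{align}
Here $U$ is uniform, $z'\sim w'$, and $p$ ranges over distributions on $\Acal$. The associated operator is a $\gamma$-contraction, and it preserves the set of nonincreasing functions with values in $[0,1]$. So $V$ and all $Q_a$ are such functions. The minimizer in \eqref{eq:soft} is
\begin{equation}\label{eq:policy}
\pi_{M'}(a|h)=A^{-1}\exp\big((V(h)-Q_a(h))/\tau\big).
\end{equation}
The penalty $\tau\sum_ap_a\log(Ap_a)$ lies in $[0,\tau\log A]$ in each period. Therefore
\begin{equation}\label{eq:softopt}
J_{M'}(\pi_{M'})\le J^*_{M'}+\frac{\tau\log A}{1-\gamma}\le J^*_{M'}+\eps_0 .
\end{equation}

\begin{lemma}\label{lem:transfer}
If $M$ and $M'$ are equivalent, then $J_M(\pi_{M'})\le J^*_{M'}+6\eps_0$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_{M'}$. Split $X^-,X,X^+$ into blocks $U_t^-\le U_t\le U_t^+$ for $t<T$. These triples are independent across $t$. Draw independent labels $z_t\sim w$, and run three patients with these labels.
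\begin{itemize}
\item The {\em lower} patient $h^-_t$ follows the maps of $M'$ with shocks $U^-_t$ and actions $a_t\sim\pi(\cdot|h^-_t)$.
\item The {\em upper} patient $h^+_t$ follows the maps of $M'$ with shocks $U_t^+$ and the same actions $a_t$.
\item The {\em real} patient $h_t$ follows the maps of $M$ with shocks $U_t$ and actions $\tilde a_t\sim\pi(\cdot|h_t)$.
\end{itemize}
Given the joint past, we couple $a_t$ and $\tilde a_t$ maximally. The real patient then has exactly the law of $\pi$ in $M$. Monotonicity gives $h_t^-\le h_t^+$ at all times.

{\em Step 1: the virtual patients have close values.} Put $\Delta_t=\EE[V(h^-_t)-V(h^+_t)]$, where the integrand is nonnegative. The choice $p=\pi(\cdot|h^-_t)$ in \eqref{eq:soft} is optimal at $h_t^-$ and feasible at $h^+_t$. The penalties cancel, so
\[
V(h_t^-)-V(h_t^+)\ge\sum_a\pi(a|h_t^-)\big[Q_a(h_t^-)-Q_a(h_t^+)\big].
\]
On the right side, the loss terms contribute a nonnegative amount. The pairs $(U^\pm_{t+1},z_{t+1})$ are independent of the past and of $a_t$, and each is within TV distance $2\eta$ of $(U,z')$. Since $0\le V\le1$, taking expectations gives
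\[
\Delta_t\ge\gamma(\Delta_{t+1}-4\eta),\qquad t+1<T.
\]
The same TV bound gives $\Delta_0\le4\eta$. By induction,
\begin{equation}\label{eq:gap}
\gamma^t\Delta_t\le4\eta(t+1)\le4\eta T,\qquad t<T .
\end{equation}

{\em Step 2: close values give close decisions.} If $h^-\le h\le h^+$, then $V(h)\ge V(h^+)$ and $Q_a(h)\le Q_a(h^-)$. By \eqref{eq:policy},
\[
\pi(a|h)\ge\pi(a|h^-)\,e^{-(V(h^-)-V(h^+))/\tau}\quad\text{for all }a .
\]
So $\pi(\cdot|h)$ and $\pi(\cdot|h^-)$ are within TV distance $(V(h^-)-V(h^+))/\tau$.

Let $s$ be the first time at which $a_t\ne\tilde a_t$, with $s=T$ if there is none. On $\Ecal\cap\{s\ge t\}$ all three patients have followed the same word, so \eqref{eq:states} gives $h^-_t\le h_t\le h_t^+$. The event $\{s\ge t,\ h^-_t\le h_t\le h_t^+\}$ is determined before the actions at time $t$ are drawn. Hence, for $t<T$,
\[
\PP(\Ecal,\ s=t)\le\PP(s=t,\ h^-_t\le h_t\le h^+_t)\le\Delta_t/\tau .
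\]
Together with \eqref{eq:gap}, this yields
\begin{equation}\label{eq:split}
\EE[\gamma^s\one_\Ecal]\le\gamma^T+4\eta T^2/\tau\le2\eps_0 .
\end{equation}

{\em Step 3: costs.} Let $J^-=(1-\gamma)\sum_{t<T}\gamma^t\ell'_{a_t}(h^-_t)\in[0,1]$. The lower patient's whole sequence of shocks and labels is within TV distance $2\eta$ of its law in $M'$. Thus $\EE J^-\le J_{M'}(\pi)+\eps_0$.

By \eqref{eq:costs}, the real patient's total normalized cost is at most $J^-+\eps_0+\gamma^s$ on $\Ecal$. Off $\Ecal$ it is at most $1$. Using \eqref{eq:split} and $\PP(\Ecal^c)\le\eps_0$, we obtain $J_M(\pi)\le J_{M'}(\pi)+5\eps_0$. Now apply \eqref{eq:softopt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Choose one model $M'$ from each equivalence class, and let $\Pi_\eps$ consist of the policies $\pi_{M'}$. The size bound is \eqref{eq:count}. Let $M$ be any monotone MDP, with representative $M'$. Lemma~\ref{lem:transfer} with the roles exchanged gives $J^*_{M'}\le J_{M'}(\pi_M)\le J^*_M+6\eps_0$. A second application gives $J_M(\pi_{M'})\le J^*_M+12\eps_0=J^*_M+\eps$.
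\end{proof}

\section{Learning Guarantees}
Replacing $C_c$ by $(1+\kappa)C_c$ gives another monotone MDP, with normalized cost $J_\kappa=(J+\kappa R)/(1+\kappa)$.

\begin{lemma}\label{lem:erm}
With probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
J(\hat\pi)+\kappa R(\hat\pi)\le\min_\pi\,[J(\pi)+\kappa R(\pi)]+\kappa^2\sigma^2,
\end{equation}
where the minimum is over all policies.
\end{lemma}

\begin{proof}
Fix $\pi\in\Pi_\alpha$. The estimate $\hat J(\pi)$ is an average of $K$ independent variables in $[0,A^T/\sigma]$, with unmarked patients contributing zero. The product in its definition is the likelihood ratio of $\pi$ to uniform actions. Thus $\EE\hat J(\pi)$ is $J_\kappa(\pi)$ truncated at time $T$, and lies in $[J_\kappa(\pi)-\alpha,J_\kappa(\pi)]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate is within $\alpha$ of its mean. Theorem~\ref{thm:list} supplies $\pi^\circ\in\Pi_\alpha$ with $J_\kappa(\pi^\circ)\le J^*_\kappa+\alpha$. Hence
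\[
J_\kappa(\hat\pi)\le\hat J(\hat\pi)+2\alpha\le\hat J(\pi^\circ)+2\alpha\le J^*_\kappa+4\alpha .
\]
Multiply by $1+\kappa\le2$ and use $8\alpha=\kappa^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The bound on $K$ follows from Theorem~\ref{thm:list}, since $\alpha=\eps^2\sigma^2/72$ and $A^{2T}/(\sigma\alpha)^2\le e^{C\Gamma(\alpha)}$. Taking $\pi=\pi^*$ in \eqref{eq:erm} and using $0\le R\le1$ gives $J(\hat\pi)\le J^*+2\kappa$. Therefore $J(\tilde\pi)\le J(\hat\pi)+\kappa\le J^*+\eps$.
\end{proof}

\section{Safety Guarantees}
\begin{proof}[Proof of Theorem~\ref{thm:safe}]
a) During data collection, the risk from $h$ is at most $(1-\sigma)R(\pi_i;h)+\sigma$. Averaging over $h_0$ gives the population statement.

b) Suppose that \eqref{eq:erm} holds, so that $\tilde\pi$ is $\eps$-optimal. Let $g(h)\ge0$ be the suboptimality of $\hat\pi$ from $h$ for the objective $J+\kappa R$. Some policy minimizes this objective from all states at once, so \eqref{eq:erm} says that $\EE g(h_0)\le\kappa^2\sigma^2$. We have
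\[
J(\hat\pi;h)+\kappa R(\hat\pi;h)\le J(\pi^*;h)+\kappa R(\pi^*;h)+g(h)
\]
and $J(\hat\pi;h)\ge J(\pi^*;h)$. It follows that
\begin{equation}\label{eq:risk}
R(\hat\pi;h)\le R(\pi^*;h)+g(h)/\kappa .
\end{equation}
Let $b=\max\{R(\pi^*),R(\pi_i)+\sigma\}$. Averaging \eqref{eq:risk} gives $R(\hat\pi)\le b+\kappa\sigma$, and so
\[
R(\tilde\pi)\le(1-\kappa)(b+\kappa\sigma)+\kappa(b-\sigma)\le b .
\]
By Markov's inequality, $g(h_0)\le\kappa^2\sigma$ with probability at least $1-\sigma$. At each such state, the same calculation applies with all risks evaluated from that state.

c) Take $n=H=1$, $h_0=1$ and $\Hcal_c=\{0\}$, with $\ell_o(1)=0$, $\ell_i(1)=\gamma/2$ and noiseless costs. Tier $i$ keeps the patient at state $1$. Tier $o$ sends the patient to $0$ in the first model, and keeps the patient at $1$ in the second. Any other tier is a copy of $o$.

In the first model $\pi_i$ is the unique optimal policy and has zero risk. A $0$-safe policy there must use tier $i$ almost surely at all times. The event that the algorithm deploys only such policies has the same probability in both models, since tier $i$ produces the same data in both. This probability exceeds $1/2$. In the second model, those policies cost $\gamma/2$, while $J^*=0$.
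\end{proof}

\section{Lower Bounds}
Let $\Hcal=\{0,1\}^n$ and $\Hcal_c=\{0\}$, with $\ell_o=0$ and $\ell_i=\gamma/2$ outside $\Hcal_c$. Given $g:\Hcal\to\{0,1\}$, set $\Phi_i(h)=h$ and $\Phi_o(h)=g(h)h$. These maps are monotone whenever $g$ is.

\begin{lemma}\label{lem:hidden}
Let $h_0$ have law $\nu$, and let $B_1,\dots,B_S\subseteq\Hcal$ satisfy $\nu(B_k)\le b$. Let $p>0$ be the mass of the nonzero points that lie in exactly one $B_k$. Suppose an algorithm uses $K\le1/(10b)$ patients. Then there is a union of some of the $B_k$, with indicator $g$, for which the output fails to be $(\gamma p/20)$-optimal with probability above $1/3$.
\end{lemma}

\begin{proof}
Include each $B_k$ in the union independently with probability $1/2$. Reveal to the algorithm the initial state of each of its patients and the value of $g$ there. This determines the response of those patients to any actions.

From $h\neq0$, a trajectory that first uses tier $o$ at time $t\in\{0,1,\dots,\infty\}$ costs at least
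\[
(1-\gamma^t)\gamma/2+\gamma^{t+1}(1-g(h)).
\]
The optimal cost from $h$ is $(1-g(h))\gamma/2$, and every policy is within $\gamma/2$ of it. If $g(h)$ is a fair coin independent of the policy, then $t$ is independent of $g(h)$. The display then has mean $\gamma/2$, so the expected excess cost is at least $\gamma/4$.

Fix a nonzero $h$ that lies in $B_k$ only. With probability at least $0.9$, no training patient starts in $B_k$. On this event $g(h)$ is a fair coin independent of the output. Let $\xi\in[0,1]$ be the excess cost integrated over all such points $h$, for all $k$, and divided by $\gamma p/2$. Then $\EE\xi\ge0.45$, so $\PP(\xi>0.1)\ge0.35/0.9>1/3$. Some fixed union therefore has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
a) We use Talagrand's random terms \cite{talagrand} on a thin band of layers, as in \cite{black}. We may assume that $n$ is even, by freezing one coordinate if necessary. Let $\nu$ be uniform, which is a nondecreasing image of $U_0$. Fix an integer $d\in[\sqrt n,n/4]$. Let each $B_k$ be the set of states that equal $1$ on an independent, uniformly chosen set of $d$ coordinates. Then $\nu(B_k)=2^{-d}$, and every union of these sets has a nondecreasing indicator.

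Write $|h|$ for the number of ones in $h$. The band $n/2\le|h|\le n/2+n/(4d)$ contains at least $n/(4d)$ layers, all within $\sqrt n/4$ of the middle. Its mass is therefore $\Omega(\sqrt n/d)$. For $h$ in the band,
\[
p_h:=\PP(h\in B_k)=\prod_{j<d}\frac{|h|-j}{n-j}\in[p_0,ep_0],
\]
where $p_0\le2^{-d}$ is the value at $|h|=n/2$. Indeed, each factor exceeds its middle-layer value by a ratio of at most $1+1/d$.

Take $S=\lfloor1/(2ep_0)\rfloor$, which is at least $1/(4ep_0)$. The probability that $h$ lies in exactly one set is at least $Sp_h(1-Sp_h)\ge1/(8e)$. So some choice of the sets has $p\ge c_1\sqrt n/d$, with $c_1>0$ absolute. Now choose
\[
d=\big\lfloor\min\{n/4,\ c_1\gamma\sqrt n/(20\eps)\}\big\rfloor .
\]
For large $n$ and $\eps\le c_1\gamma/40$, we have $d\ge\sqrt n$ and $\gamma p/20\ge\eps$. Lemma~\ref{lem:hidden} gives $K>2^d/10$.

b) Without monotonicity in $h$, let $\nu$ be uniform and let the $B_k$ be the nonzero singletons. Then $b=2^{-n}$ and $p\ge1/2$. Without monotonicity in $u$, the initial law is arbitrary. Let $\nu$ be uniform on the layer $|h|=\lfloor n/2\rfloor$, and use the sets $\{h:h\ge v\}$ for $v$ in that layer. Then $g$ is nondecreasing, $b=1/\binom n{\lfloor n/2\rfloor}$ and $p=1$. In both cases Lemma~\ref{lem:hidden} applies.

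c) We use a different model. Let $m=4\lfloor(n-2)/8\rfloor$ and $\gamma=1-1/(4m)$. The state consists of a clock $v=(v_0,\dots,v_m)$, a record $y\in\{0,1\}^m$ and a recovery bit $f$. Unused coordinates stay at zero. Initially $v=(1,0,\dots,0)$, $y=0$ and $f=0$. The critical set is $\{v=0,f=0\}$, and outside it $\ell_o=0$ and $\ell_i=1$.

In each period, the clock shifts one place to the right and receives a zero. The record shifts one place and receives $\one\{a=i\}$. The bit $f$ is replaced by
\[
\max\big\{f,\ v_m\one\{|y|>m/2\ \text{ or }\ y\ge y^*\}\big\},
\]
where $y^*$ is a hidden, uniformly chosen vector with $m/4$ ones. All updates are nondecreasing in the state and the tier, so Assumption~\ref{ass} holds.

At time $m$, the record contains the first $m$ actions. Call a patient {\em revealing} if this record satisfies $|y|\le m/2$ and $y\ge y^*$. Following $y^*$ and then using tier $o$ shows that $J^*\le1/16$. A record with $|y|>m/2$ costs at least $\gamma^m/8\ge3/32$. Any other non-revealing record leads to a critical event and costs at least $\gamma^{m+1}\ge1/2$. A $(1/64)$-optimal policy costs at most $5/64$, so it produces a revealing patient with probability at least $1/6$.

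Run the algorithm, and apply its output to one more patient. Some patient among these $K+1$ is then revealing with probability at least $(2/3)(1/6)=1/9$. On the other hand, until the first revealing record is completed, the observations agree with those of the model in which the clause $y\ge y^*$ is deleted. In that model the records are independent of $y^*$. A fixed record with $|y|\le m/2$ dominates $y^*$ with probability at most $2^{-m/4}$. Hence $(K+1)2^{-m/4}\ge1/9$, which proves the claim.
\end{proof}

\end{document}
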